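# Discarding a Vanishing Fraction: A Sharp Limit on RETRIEVE Coresets for Self-Training on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

RETRIEVE accelerates semi-supervised learning by training on the unlabeled subset that most reduces the labeled loss after one gradient step. Its existing guarantee concerns the selection problem and does not address the trained classifier. We determine how much data this criterion can discard in a standard model: normalized linear self-training with cross-entropy losses on a clean two-Gaussian mixture, started from the supervised solution, with $n\to\infty$ labels in dimension $d\ge n^{1+\Omega(1)}$. For unmasked pseudo-labels, a polynomially large pool and polynomially small steps, there is a sharp threshold $\varepsilon^*=C^*\sqrt{n/d}$ on the discarded fraction, with $C^*$ explicit. Below it, training gets arbitrarily close to the Bayes error. Above it, every iterate has error $1/2-o(1)$, even when the selection problem is solved exactly. A random coreset of the same size succeeds. For fixed budgets satisfying an explicit inequality, the failure extends to confidence masks and to all sufficiently accurate selectors. For those budgets, with a polynomially large pool and polynomially small steps, a warm start prevents the failure only if it does a $1-o(1)$ share of the work of full training.

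## 1 Introduction

Semi-supervised learning (SSL) replaces expensive labels by a large unlabeled pool, and most of its training time is spent on that pool. Killamsetty, Zhao, Chen and Iyer [1] proposed RETRIEVE to reduce this cost. At regular intervals, RETRIEVE chooses $k$ of the $m$ unlabeled points so as to minimize the labeled loss after one step. They report speedups of about $3\times$ on clean data, using a warm start on the full pool.

Theorem 1 of [1] states that the selection problem is NP-hard and can be converted into weakly submodular maximization. This suggests improving the method through better selectors, which might permit smaller coresets. Our first question is: *If the selection problem is solved exactly, how much of the pool can be discarded before the benefit of unlabeled data is lost?*

The warm start is a second place to look for savings, since it runs at full cost. Our second question is: *How short can the warm start be?*

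We answer both questions for linear self-training on a Gaussian mixture with few labels. An unlabeled point has a positive RETRIEVE score only if its pseudo-label agrees with the classifier defined by the negative labeled gradient. With few labels, that classifier is barely better than chance. Self-training improves by coming to disagree with it, and the points of disagreement are the first ones discarded. We show that a vanishing amount of discarding is enough to stop all progress.

### 1.1 Our Contributions

All results concern the model and the full-batch iteration of Sections 2 and 3.1.

- **A sharp threshold:** Without a confidence mask, and with a polynomially large pool and polynomially small steps, the largest usable compression is $m/k=1+(C^*+o(1))\sqrt{n/d}$. This holds for both exact and greedy selection (Theorem 1).
- **Fixed budgets:** Under an explicit inequality on the budget, every selector with approximation ratio close enough to one stays near chance. This needs only $m\gg d$ and a total step size $o(1/d)$ between selections. The inequality holds for all budgets without a mask, and for all small budgets with one (Theorem 2).
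- **Warm start and baselines:** In the polynomial regime and for those budgets, a warm start allows a speedup of at most $1+O(1/\log d)$ (Theorem 3). Random coresets succeed in that regime. If $n\le d^{1/3}$, the threshold of Theorem 1 is within a factor $O(\sqrt{\log d})$ of that of the worst possible selection rule (Proposition 4).

### 1.2 Related Work

**Selection guided by labeled data:** RETRIEVE builds on the one-step criteria of L2RW [2], DS3L [3] and GLISTER [4]. We take its objective and greedy rule from [1] and study the test error along the whole trajectory. Han et al. [5] describe a "label-driven trap" in teacher–student training, caused by labeled gradients in the update. In our setting the labeled gradient is negligible in the update and acts only through selection.

**Theory of self-training:** Oymak and Gulcu [6] and Frei et al. [7] show that self-training improves weak classifiers on mixture models. We follow [7] in using a normalized linear classifier with a temperature. Growth from a vanishing initial correlation is familiar from the analysis of EM [8]. The success of full training is therefore only a baseline here.

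**Limits of data selection:** Sorscher et al. [9] and Kolossov et al. [10] analyze one-shot selection for supervised learning. The closest negative result is due to Ayed and Hayou [11]. They show that pruning by a fixed score can leave an excess risk that random pruning avoids, when a sufficiently small constant fraction is kept. Inane et al. [12] construct distributions on which every selector fails when less than a third of the data is kept, unless the validation set is much larger than the training set. These two results cover more selectors than ours, and both discard a constant fraction. We obtain chance error after discarding a vanishing fraction of a clean Gaussian sample, and we locate the transition exactly.

## 2 Preliminaries

**Notation:** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\sigma$ be the logistic function. Fix a signal strength $s>0$ and a unit vector $e\in\mathbb R^d$. An example has a uniform label $y\in\{\pm1\}$ and features $x\sim N(y\sqrt s\,e,I_d)$.

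We observe $n$ labeled examples and write $z_1,\dots,z_n$ for their products $yx$. We also observe unlabeled features $x_1,\dots,x_m$. All examples are independent. For a unit vector $\theta$, put $\beta=\theta\cdot e$. The classifier $\operatorname{sign}(\theta\cdot x)$ has error $\operatorname{err}(\theta)=\Phi(-\sqrt s\,\beta)$, and the Bayes error is $\Phi(-\sqrt s)$.

**Semi-supervised loss:** Fix an inverse temperature $r>0$. The labeled loss is
$$L(\theta)=\frac1n\sum_{i=1}^n\log\bigl(1+\exp(-r\,\theta\cdot z_i)\bigr).$$
The unlabeled loss is the cross-entropy against the pseudo-label $\operatorname{sign}(\theta\cdot x)$, masked unless $|\theta\cdot x|>\tau$. This is the FixMatch loss [13] without augmentation, at confidence level $\sigma(r\tau)$. Taking $\tau=0$ removes the mask. The negative gradient of this loss is $r\psi(\theta\cdot x)x$, where
$$\psi(a)=\operatorname{sign}(a)\,\chi(|a|),\qquad \chi(a)=\sigma(-ra)\,1\{a>\tau\}.$$
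We write $Q_1=\mathbb E[Z\psi(Z)]$.

## 3 Limits of the RETRIEVE framework

### 3.1 Problem Formulation

Given a step size $\alpha$, a coefficient $\lambda>0$ and a set $S$ of at most $k$ pool indices, define
$$M_S(\theta)=\frac1k\sum_{j\in S}\psi(\theta\cdot x_j)x_j,\qquad \theta^S=\theta-\alpha\nabla L(\theta)+\alpha\lambda r\,M_S(\theta).$$
The one-step problem is to maximize $f(S)=L(\theta^\emptyset)-L(\theta^S)$. As in Algorithm 2 of [1], a coreset has exactly $k$ points. Let $f^*$ be the optimal value. We allow two kinds of selector.

- An **$\eta$-accurate selector** returns any coreset with $f(S)\ge f^*-\eta|f^*|$. Its computation is unrestricted.
- The **greedy selector** of [1], with a full scan, repeatedly adds the remaining point maximizing $-\nabla L(\theta^S)\cdot\psi(\theta\cdot x_j)x_j$. For this selector we set $\eta=0$ in all hypotheses.

A *run* starts at the supervised solution $\theta_0=\arg\min_{\|\theta\|\le1}L(\theta)$. It repeats $\theta\leftarrow\theta^S/\|\theta^S\|$ and selects a new coreset every $R$ steps. We say that one step lasts $\alpha\lambda r$ units of time. *Full training* is the case $k=m$.

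Write $\rho=k/m$ and $\varepsilon=1-\rho$. Throughout, $s,r,\lambda,\tau$ are fixed and
$$d\to\infty,\qquad n\to\infty,\qquad n\le d^{1-c_0},\qquad \rho\ge c_0$$
for a fixed $c_0>0$. The *polynomial regime* is the condition
$$\Xi:=\eta+d/m+\alpha Rd\le d^{-K},$$
where $K$ is a sufficiently large absolute constant. Each conclusion below holds with probability tending to one over the data, simultaneously for all runs. The proofs are in Appendix A.

### 3.2 The Critical Coreset Size

Let $X=e\cdot x$, an equal mixture of $N(\sqrt s,1)$ and $N(-\sqrt s,1)$. Put $\bar s=sQ_1/\varphi(0)$, which lies in $(0,s]$. The function
$$u\mapsto \mathbb P(X>u)\operatorname{Var}(X\mid X>u)=\min_b\mathbb E[(X-b)^2;X>u]$$
decreases continuously and strictly from $1+s$ to $0$. Let $u_*$ be the point where it equals $\bar s$, and define
$$\Gamma=\mathbb E[X\mid X>u_*]>0,\qquad \varepsilon^*=\frac{2s^{3/2}Q_1}{\Gamma}\sqrt{\frac nd}.$$

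**Theorem 1.** *Let $\tau=0$, assume the polynomial regime, and fix $\gamma\in(0,1)$.*

*(a) If $\varepsilon\le(1-\gamma)\varepsilon^*$, every run reaches error at most $\Phi(-\sqrt s)+\gamma$ within time $O(\log d)$.*

*(b) If $\varepsilon\ge(1+\gamma)\varepsilon^*$, every run has $|\operatorname{err}(\theta)-1/2|=o(1)$, uniformly over all its iterates.*

Part (b) includes exact selection. Thus even an optimal solver for the one-step problem cannot deliver a constant-factor compression in this setting. Enlarging the pool or training longer does not change this.

### 3.3 Fixed Budgets and Confidence Masks

Let $q(a)=a\sigma(-ra)$. For $0<\rho<\mathbb P(|Z|>\tau)$, define $\nu_\rho>0$ by $\mathbb P(Z\psi(Z)>\nu_\rho)=\rho$. Set
$$Q_\rho=\mathbb E[Z\psi(Z);\,Z\psi(Z)>\nu_\rho],\qquad B_\rho=2\sum_{a>\tau:\ q(a)=\nu_\rho}\frac{\chi(a)^2\varphi(a)}{|q'(a)|}.$$
The derivative $q'(a)=\sigma(-ra)(1-ra\sigma(ra))$ has a single positive zero, and $\nu_\rho<\max q$. The sum therefore runs over one or two simple roots. Call such a budget $\rho$ *trapping* if
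$$(1+s)B_\rho>sQ_\rho.\tag{1}$$

**Theorem 2.** *Suppose that $k/m$ converges to a trapping budget, $d/m\to0$ and $\alpha Rd\to0$. For every $\gamma>0$ there is a constant $\eta_0>0$ such that every run with $\eta\le\eta_0$ has $|\operatorname{err}(\theta)-1/2|\le\gamma$ at all iterates.*

*The following budgets are trapping for every $s$: all $\rho\in(0,1)$ when $\tau=0$; all sufficiently small $\rho$ when $\tau>0$; and $\rho=0.1$ when $r=10$ and the confidence level is $0.95$.*

### 3.4 Warm Start and Baselines

A warm-started run begins with full training and then switches permanently to selection. Let $t^*=\log(d/n)/(2sQ_1)$.

**Theorem 3.** *Assume the polynomial regime. For every $\gamma>0$ there is a constant $C_\gamma$ with the following properties.*

*(a) Full training reaches error at most $\Phi(-\sqrt s)+\gamma$ by time $t^*+C_\gamma$.*

*(b) If $k/m$ converges to a trapping budget and the warm start ends by time $t^*-C_\gamma$, then all iterates have error at least $1/2-\gamma$.*

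At the same step size, a successful warm-started run therefore evaluates at least a $1-O(1/\log d)$ fraction of the unlabeled gradients that full training needs. This count ignores the cost of selection.

**Proposition 4.** *Fix $\gamma>0$.*

*(a) Suppose $d/k+\alpha d\le d^{-K}$. With probability tending to one, training on one uniformly random coreset reaches error at most $\Phi(-\sqrt s)+\gamma$ by time $t^*+C_\gamma$. Here $m/k$ may be unbounded.*

*(b) Suppose $d/m+\alpha d\le d^{-K}$, $n\le d^{1/3}$ and $\varepsilon=o\bigl(\sqrt{n/(d\log d)}\bigr)$. Training on any sequence of coresets, even one chosen with knowledge of $e$, reaches that error within time $O(\log d)$.*

## 4 Conclusion and Limitations

In the model studied here, RETRIEVE's limit comes from its objective and persists under exact optimization. The analysis also identifies a role for the warm start, which amplifies a weak initial signal before selection can suppress it.

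Our results assume a linear model, $n\ll d$, full-batch steps and little movement between selections. The exponent $K$ given by the proof is large and has not been optimized, although Theorem 2 does not need it. Stochastic greedy is covered only on runs where it attains the required accuracy. We do not analyze augmentation or deep networks, so the results do not contradict the experiments of [1].

# Appendix

## A Proofs of the Theorems

### A.1 Proof Sketch

Section A.3 shows that every run follows a population vector field up to a uniformly small error. For a trapping budget, this field increases the labeled margin near the supervised solution, which confines the run (Section A.4). When $\varepsilon\to0$, the discarded points form a thin layer around the decision boundary. The dynamics then reduce to a scalar equation for $\beta$, and a one-dimensional extremal problem gives $\varepsilon^*$ (Section A.5). Section A.6 treats warm starts and the baselines.

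### A.2 Notation

Constants $c,C>0$ may depend on the fixed parameters. A quantity is *negligible* if it is eventually smaller than every inverse power of $d$. Put
$$\kappa=\sqrt{d/n}\ge d^{c_0/2},\qquad \delta=\sqrt s/\kappa,\qquad P_\theta=I-\theta\theta^\top.$$

**Labeled quantities:** Define the soft minimum margin and its weights by
$$\Lambda(\theta)=-\frac1r\log\sum_i\exp(-r\theta\cdot z_i),\qquad p_i=\exp\bigl(r(\Lambda-\theta\cdot z_i)\bigr).$$
Then $\Lambda\le\min_i\theta\cdot z_i$. Let $V=\nabla\Lambda=\sum_ip_iz_i$ and $v=V/\|V\|$. We have $\nabla V=-rH$, where $H$ is the covariance of the $z_i$ under $p$. Let $\Omega$ be the component of $V$ orthogonal to both $e$ and $\theta$, and let $\bar z=n^{-1}\sum_iz_i$.

**Unlabeled quantities:** The score in direction $u$ is $Y_{\theta,u}=\psi(\theta\cdot x)\,u\cdot x$. By the formula of [14], the mean of its top $\rho$-fraction is
$$T(u)=\inf_\nu\bigl\{\nu+\rho^{-1}\mathbb E(Y_{\theta,u}-\nu)_+\bigr\}.$$
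For $\rho<1$, any $(1-\rho)$-quantile $\nu$ attains the infimum. For unit $u$ and such a quantile, set
$$M(\theta,u)=\rho^{-1}\mathbb E[\psi(\theta\cdot x)x;\,Y_{\theta,u}>\nu],\qquad \bar M(\theta)=\mathbb E[\psi(\theta\cdot x)x].$$
For $\rho=1$, set $M=\bar M$. The only possible atom of the score comes from masked points, which contribute zero. Hence $M$ is well defined, and $u'\cdot M(\theta,u)\le T(u')$ for all $u'$, with equality at $u'=u$.

These integrands are even in $x$, so we may compute with $x\sim N(\sqrt s\,e,I)$ when convenient. This gives $P_\theta\bar M=\sqrt s\,\mathbb E[\psi(\sqrt s\beta+Z)]\,(e-\beta\theta)$. In particular,
$$F(\beta):=e\cdot P_\theta\bar M=\sqrt s(1-\beta^2)\,\mathbb E\psi(\sqrt s\beta+Z)=sQ_1\beta+O(|\beta|^3).\tag{2}$$
The function $F$ is smooth, odd, and positive on $(0,1)$.

**Interpolation:** Between iterates, let $\theta(t)$ be the normalization of the segment from $\theta$ to $\theta^S$, traversed in time $\alpha\lambda r$. This path is continuous and piecewise smooth. Our estimates apply to both of its one-sided derivatives.

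### A.3 Reduction to a Population Field

**Lemma 1.** *With probability tending to one, the following hold uniformly over unit $\theta$.*

1. *$\|V\|\ge(1-o(1))\kappa$, $|e\cdot V|\le\log d$, $\|H\|\le2d$, and $(e-\beta\theta)^\top H(e-\beta\theta)\le C\log^2d$.*
2. *$\theta\cdot V-r^{-1}\log n\le\Lambda\le\theta\cdot V\le\theta\cdot\bar z$. Also $\|\bar z\|=(1+o(1))\kappa$ and $e\cdot\bar z=\sqrt s+o(1)$.*
3. *If $\|\theta-v\|=o(1)$, then $\|V\|$ and $\Lambda$ are $(1+o(1))\kappa$, and $e\cdot V=\sqrt s+o(1)$.*
4. *If $\Lambda\ge\sqrt\kappa$, then $\nabla L$ and $v+\nabla L/\|\nabla L\|$ are negligible. For any $\theta'$ with $\|\theta'-\theta\|\le\zeta\le d^{-1/2}$, we have $\|\nabla L(\theta')-\nabla L(\theta)\|\le C\zeta\sqrt d\,\|\nabla L(\theta)\|$.*
5. *At $\theta_0$, the difference $\theta_0-v$ is negligible, $\Lambda=(1+o(1))\kappa$, and $\beta=(1+o(1))\delta$.*

*Proof.* With probability tending to one, an $n\times d$ standard Gaussian matrix has all singular values $\sqrt d\pm O(\sqrt n)$ [15]. The means of the $z_i$ add a matrix of norm $\sqrt{sn}$. Thus
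$$\Bigl\|\sum_ia_iz_i\Bigr\|=(1+o(1))\sqrt d\,\|a\|\quad\text{for all }a\in\mathbb R^n.\tag{3}$$
The numbers $e\cdot z_i$ are independent $N(\sqrt s,1)$. We may therefore assume that they are bounded by $\log d$ in absolute value, have average $\sqrt s+o(1)$, and have sum of squares $O(n)$.

Part 1 follows from these facts, the identity $\theta\cdot z_i=\Lambda-r^{-1}\log p_i$, and the bound $\sum_ip_i\log^2p_i\le C\log^2n$.

For part 2, the same identity shows that $r(\theta\cdot V-\Lambda)$ is the entropy of $p$. Also $\theta\cdot V\le\theta\cdot\bar z$, because $p_i$ decreases with $\theta\cdot z_i$.

In part 3, we have $(1-o(1))\|V\|=\theta\cdot V\le\|\bar z\|$. This gives the estimates of $\|V\|$ and $\Lambda$. By (3), it also gives $n\sum_i(p_i-1/n)^2=n\|p\|^2-1=o(1)$. Cauchy–Schwarz now yields $e\cdot(V-\bar z)=o(1)$.

For part 4, write $-\nabla L=(r/n)\sum_i\sigma(-r\theta\cdot z_i)z_i$. By (3), a uniform relative error in the coefficients gives a relative error of the same order in the sum. If $\Lambda\ge\sqrt\kappa$, each coefficient is negligible and equals $\exp(-r\theta\cdot z_i)$ up to negligible relative error. Moving to $\theta'$ multiplies each coefficient by $1+O(\zeta\sqrt d)$.

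For part 5, take the point of the convex hull of the $z_i$ nearest the origin. By (3), its direction has all margins at least $(1-o(1))\kappa$. Comparing losses shows the same for $\theta_0$. Since $\nabla L\ne0$ by (3), optimality gives $\theta_0=-\nabla L/\|\nabla L\|$. Now apply parts 4 and 3. ∎

**Lemma 2.** *Suppose $d/m\to0$ and $\alpha Rd\to0$. There is an absolute constant $c_1>0$ such that, with probability tending to one, the following bounds hold until $\Lambda$ first falls below $\sqrt\kappa$, up to negligible additive terms. For every run and every unit $v'$,*
$$\|\dot\theta-P_\theta M(\theta,v')\|\le C(\Xi+\|v'-v\|)^{c_1}.\tag{4}$$
*For training on any sequence of coresets,*
$$\|\dot\theta-P_\theta\bar M(\theta)\|\le C\varepsilon\sqrt{\log(2/\varepsilon)}+C(d/m+\alpha d)^{c_1},\tag{5}$$
*where the first term is zero if $\varepsilon=0$. Moreover, $M$ is continuous in $(\theta,u,\rho)$ for $0<\rho<1$.*

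*Proof.* **Uniform convergence.** Let $\zeta_0=\sqrt{d/m}$, and write $\mathbb E_m$ for the pool average. By the standard covariance and VC bounds [15], with probability tending to one, $\|\mathbb E_mxx^\top\|\le C$ and every halfspace has empirical mass within $C\zeta_0$ of its probability. In particular, $\|M_S\|\le C$ for all $S$.

Let $\|\theta-\theta'\|$ and $\|u-u'\|$ be at most $\zeta$, where $\zeta\ge\zeta_0$ and all four vectors are unit. The function $\psi$ is bounded and is Lipschitz between its jumps at $\pm\tau$. A jump can lie between $\theta\cdot x$ and $\theta'\cdot x$ only if
$$\bigl||\theta\cdot x|-\tau\bigr|\le\zeta^{2/3}\quad\text{or}\quad|(\theta-\theta')\cdot x|>\zeta^{2/3}.$$
Both events have empirical mass $O(\zeta^{2/3})$. Cauchy–Schwarz gives
$$\mathbb E_m|Y_{\theta,u}-Y_{\theta',u'}|\le C\zeta^{1/3},\tag{6}$$
and the same bound holds for $\mathbb E$.

Take a $\zeta_0$-net of pairs $(\theta,u)$ of size at most $(3/\zeta_0)^{2d}$. At each pair, the empirical and true distribution functions of the score differ by at most $\sqrt{\zeta_0}$, except with probability $2\exp(-2d/\zeta_0)$ [16]. A union bound covers the net.

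By the second-moment bounds, the integral of the absolute difference of these functions is at most $2b\sqrt{\zeta_0}+C/b$ for every $b>0$. Their Wasserstein-1 distance is therefore $O(\zeta_0^{1/4})$. By (6), this extends to all pairs. Comparing quantile functions, we obtain
$$\Bigl|\max_{|S|=k}u\cdot M_S(\theta)-T(u)\Bigr|\le C\zeta_0^{1/4}\|u\|\quad\text{for all unit }\theta\text{ and all }u.\tag{7}$$

For unit $u$, the score has sub-Gaussian tails, so $T(u)\le u\cdot\bar M+C\varepsilon\sqrt{\log(2/\varepsilon)}$. By Lemma 1(4) and (6), $\dot\theta$ equals $P_\theta M_S(\theta)$ up to $O((\alpha+\zeta_0)^{1/3})$ and a negligible term. This proves (5), and also (4) when $\rho=1$. Assume $\rho<1$ from now on.

**Anti-concentration.** For unit $u$ and any interval $I$ of small length $\xi$, we claim that
$$\mathbb P\bigl(\psi(\theta\cdot x)\ne0,\ Y_{\theta,u}\in I\bigr)\le C\xi^{1/8}.\tag{8}$$
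Write the score as $\psi(a)(b_1a+b_2G)$. Here $b_1^2+b_2^2=1$, $b_2\ge0$, and $a,G$ are independent unit-variance Gaussians with bounded means. If $b_2\ge\sqrt\xi$, conditioning on $a$ bounds the probability by $\sqrt\xi\,\mathbb E[1+\exp(r|a|)]$.

Otherwise $|b_2G|\le\xi^{1/4}$ except with probability $C\sqrt\xi$, and then $q(|a|)$ must lie in an interval of length $C\xi^{1/4}$. Let $a_0$ maximize $q$. For $a\ge0$, we have $|q'(a)|\ge c\min(1,|a-a_0|)\exp(-ra)$. Discard the event $\bigl||a|-a_0\bigr|\le\xi^{1/8}$, which has probability $O(\xi^{1/8})$. On its complement, $q(|a|)$ has density at most $C\xi^{-1/8}$. This proves (8).

**Stability of maximizers.** Let $\nu$ be the quantile for $v'$, and let $u$ be a unit vector. Using $\nu$ in the formula for $T(v'+\zeta u)$ gives
$$T(v'+\zeta u)-T(v')-\zeta\,u\cdot M(\theta,v')\le\frac\zeta\rho\,\mathbb E\bigl[|Y_{\theta,u}|;\ |Y_{\theta,v'}-\nu|\le\zeta|Y_{\theta,u}|\bigr]\le C\zeta^{33/32}.$$
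The last step splits at $|Y_{\theta,u}|=\zeta^{-1/2}$ and uses (8) and Cauchy–Schwarz.

Suppose a vector $M'$ satisfies $u\cdot M'\le T(u)+\xi\|u\|$ for all $u$, and $v'\cdot M'\ge T(v')-\xi$. Applying the first inequality at $v'+\zeta u$ and subtracting the second gives $u\cdot(M'-M)\le C\zeta^{1/32}+3\xi/\zeta$ for unit $u$ and $\zeta\le1$. For $\xi\le1$, taking $\zeta=\sqrt\xi$ yields
$$\|M'-M(\theta,v')\|\le C\xi^{1/64}.\tag{9}$$
Since $T$ is continuous in $(\theta,u,\rho)$, this also proves continuity of $M$.

**The selectors.** We suppress negligible terms. At a selection time, all $\theta^S$ lie within $C\alpha$ of $\theta$. Lemma 1(4) gives
$$f(S)=\alpha\lambda r\|\nabla L(\theta)\|\bigl(v\cdot M_S+O(\alpha\sqrt d)\bigr).$$
An $\eta$-accurate coreset thus maximizes $v\cdot M_S$ up to $C(\eta+\alpha\sqrt d)$.

For a greedy coreset $S$, let $S^*$ maximize $v\cdot M_S$. Match the elements $j\in S\setminus S^*$ with the elements $j'\in S^*\setminus S$. Greedy preferred $j$ to $j'$, so the score of $j'$ in direction $v$ exceeds that of $j$ by at most $C\alpha\sqrt d(\|x_j\|+\|x_{j'}\|)$. Since $\mathbb E_m\|x\|\le C\sqrt d$, the total loss in $v\cdot M_S$ is at most $C\alpha d$.

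Between selections, $\theta$ and $v$ move by at most $C\alpha R\sqrt d$. By (6) and (7), the vector $M'=M_S(\theta)$ satisfies the hypotheses of (9) at all times, with $\xi=C(\Xi+\|v'-v\|)^{1/8}$. This proves (4), the case $\xi>1$ being trivial. ∎

We work on the events of Lemmas 1 and 2 from now on. We take $K=4/c_1$. In the polynomial regime, (4) then gives $\dot\theta=P_\theta M(\theta,v)+O(d^{-3})$.

**Lemma 3.** *For $|\beta|<1$, there are scalars $g$ and $b\ge0$ such that*
$$P_\theta M(\theta,v)=g\,(e-\beta\theta)+b\,\Omega.\tag{10}$$
*In the polynomial regime, fix $\beta'<1$. At times $O(\log d)$ before $|\beta|$ exceeds $\beta'$, every run satisfies $\Lambda\ge(\sqrt{1-\beta^2}-o(1))\kappa$.*

*Proof.* Coordinates of $x$ orthogonal to $e,\theta,\Omega$ are centered and independent of the score and of $\theta\cdot x$. This gives (10). If $\Omega\neq0$, the coordinate $G=\Omega\cdot x/\|\Omega\|$ is standard normal and independent of $(e\cdot x,\theta\cdot x)$. For either sign of $\psi$, the product $\psi(\theta\cdot x)1\{Y_{\theta,v}>\nu\}$ is nondecreasing in $G$. Hence $b\ge0$.

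For $|\beta|\le\beta'$, we have $|g|\le C$. While $\Lambda\ge\sqrt\kappa$, Lemmas 1 and 2 give
$$\dot\beta=g(1-\beta^2)+O(d^{-3}),\qquad \dot\Lambda=V\cdot\dot\theta\ge-g\beta\Lambda-C\log d.$$
Thus $\Lambda/\sqrt{1-\beta^2}$ has derivative at least $-C\log d$. It starts at $(1+o(1))\kappa$, and $\log^2d=o(\kappa)$. The claimed bound follows and keeps $\Lambda$ above $\sqrt\kappa$. ∎

### A.4 Proof of Theorem 2

For a unit vector $v'\perp e$, put $D(\theta,v')=v'\cdot P_\theta M(\theta,v')$. By rotational invariance and Lemma 2, this is a continuous function of $(\beta,\theta\cdot v',\rho)$ that does not depend on $d$.

**Lemma 4.** *For a trapping budget, there is $\beta_1>0$ such that $D>0$ whenever $|\beta|\le\beta_1$ and $-1/2\le\theta\cdot v'<1$.*

*Proof.* Write $v'=\cos\phi\,\theta+\sin\phi\,u$, where $u\perp\theta$ is a unit vector. Take $x\sim N(\sqrt s\,e,I)$. Then $a=\theta\cdot x$ and $W=u\cdot x$ are independent unit-variance Gaussians, with means $\mu_1=\sqrt s\beta$ and $\mu_2=\sqrt s\,e\cdot u$. With $\Psi=\psi(a)1\{Y_{\theta,v'}>\nu\}$, we have $\rho D=\sin\phi\,\mathbb E[\Psi W]$.

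If $\beta=0$, then $W$ is centered. For each unmasked $a$, the function $\Psi$ is nondecreasing and nonconstant in $W$, so $D>0$. By compactness, it remains to prove positivity for all sufficiently small $\phi>0$.

Take any sequence with $\zeta=\tan\phi\to0^+$, and pass to a subsequence on which $\mu_2$ converges. The condition $v'\perp e$ gives $\mu_1=-\zeta\mu_2$. The rescaled score $\psi(a)(a+\zeta W)$ has quantile $\nu'\to\nu_\rho$. Define
$$A(\Delta,\mu)=\int_0^\infty\chi(a)\,1\{\chi(a)(a+\Delta)>\nu'\}\,\varphi(a-\mu)\,da.$$
Separating the two signs of $a$ gives $\mathbb E[\Psi\mid W]=A(\zeta W,\mu_1)-A(-\zeta W,-\mu_1)$. Hence
$$\mathbb E[\Psi W]=\mathbb E\bigl[W\{A(\zeta W,\mu_1)-A(-\zeta W,\mu_1)\}\bigr]+\mathbb E\bigl[W\{A(-\zeta W,\mu_1)-A(-\zeta W,-\mu_1)\}\bigr].$$

The integrand of the first term is nonnegative for every $(a,W)$. Near each root $a>\tau$ of $q(a)=\nu_\rho$, its two indicators differ on an interval of length $(2+o(1))\zeta|W|\chi(a)/|q'(a)|$. By Fatou's lemma, the first term is at least $\zeta\bigl(B_\rho(1+\mu_2^2)-o(1)\bigr)$.

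For the second term, $\zeta^{-1}\bigl(\varphi(a-\mu_1)-\varphi(a+\mu_1)\bigr)=-2\mu_2a\varphi(a)+o(1)$. By dominated convergence, that term equals $-\zeta(Q_\rho\mu_2^2+o(1))$.

The expression $B_\rho(1+\mu_2^2)-Q_\rho\mu_2^2$ is affine in $\mu_2^2\in[0,s]$. It is positive at $0$, and positive at $s$ by (1). Hence $D>0$ eventually along the sequence. ∎

**Confinement.** Apply Lemma 4 to the limiting budget. Choose $\xi\in(0,1/4)$ with $2\sqrt\xi\le\beta_1$ and $\Phi(2\sqrt{s\xi})\le1/2+\gamma$.

If $\Lambda\ge(1-2\xi)\kappa$, Lemma 1(2) gives $\theta\cdot\bar z/\kappa\ge1-2\xi$. The vector $\bar z/\kappa$ is within $o(1)$ of a unit vector orthogonal to $e$. Therefore $\beta^2\le4\xi$ for large $d$, and $|\operatorname{err}(\theta)-1/2|\le\gamma$.

Now suppose $(1-2\xi)\kappa\le\Lambda\le(1-\xi)\kappa$. Let $v'$ be the normalized projection of $v$ onto $e^\perp$. Lemma 1(1,2) gives $\|v'-v\|=o(1)$ and $-1/2\le\theta\cdot v'\le1-\xi/2$. By Lemma 4 and continuity, $D\ge c$ on this compact range for large $d$. Then (4) yields
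$$\dot\Lambda/\|V\|=v\cdot\dot\theta\ge c-C\eta^{c_1}-o(1)>0$$
if $\eta_0$ is small enough. So selection preserves the inequality
$$\Lambda\ge(1-\xi)\kappa.\tag{11}$$
It holds at $\theta_0$ by Lemma 1(5), which proves the first assertion.

**The listed budgets.** In each case we show $B_\rho\ge Q_\rho$, which implies (1) for every $s$.

For $\tau=0$, let $a_-$ be the smaller root. Since $\chi$ decreases and $0<q'(a_-)\le\chi(a_-)$,
$$Q_\rho\le2\chi(a_-)\int_{a_-}^\infty a\varphi(a)\,da=2\chi(a_-)\varphi(a_-)\le B_\rho.$$

For $\tau>0$ and $\rho\to0$, we have $Q_\rho\le\rho\max q\to0$. The larger root exceeds $\tau$ and stays bounded, so $B_\rho\ge c$.

In the last case, $\tau=(\log19)/10$, and $q$ decreases beyond $\tau$. The only root above $\tau$ is below $0.43$, because $2(\Phi(0.43)-\Phi(\tau))>0.1$. Hence
$$B_\rho\ge2\sigma(-4.3)\varphi(0.43)/3.3>0.0029,\qquad Q_\rho\le0.1\,q(\tau)<0.0015.\qquad∎$$

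### A.5 Proof of Theorem 1

Throughout this section, $\tau=0$ and the polynomial regime holds. Put $J=\log(1/\varepsilon)$.

**Lemma 5.** *Suppose $\varepsilon\to0$ and $\delta\le\varepsilon J$. Until $|\beta|$ first exceeds $2\varepsilon J$,*
$$\rho\dot\beta=\varphi(0)\bigl(\bar s\beta-\mathbb E[X\ell]\bigr)+o(\varepsilon),\tag{12}$$
*where $\ell=(2\nu+hX)_+$ for time-dependent scalars $\nu,h$ satisfying*
$$h=\beta-(1+o(1))\delta,\qquad 2\varphi(0)\,\mathbb E\ell=(1+o(1))\varepsilon.$$
*All error terms are uniform in time.*

*Proof.* The hypotheses give $\varepsilon\ge1/d$ and $J\le\log d$ for large $d$. We first work under the additional conditions
$$\|\Omega\|\le\kappa^{3/4}\varepsilon,\qquad\Lambda\ge\sqrt\kappa.\tag{13}$$
They hold strictly at time zero, and we will show that they persist.

**The selection direction.** The components of $V$ along $e$ and $\Omega$ are $o(\|V\|)$. Also $\beta=o(1)$ and $\theta\cdot V\ge\Lambda>0$. Hence $\|\theta-v\|=o(1)$. Lemma 1(3) gives $\Lambda=(1+o(1))\kappa$, so the second condition in (13) is never tight.

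Write $V=N(\theta-he)+\Omega$. The same lemma gives $N=(1+o(1))\kappa$ and $h=\beta-e\cdot V/N=\beta-(1+o(1))\delta$.

**The discarded layer.** Take $x$ from the symmetric mixture. Let $a=\theta\cdot x$, and let $G$ be as in Lemma 3, or any independent standard normal if $\Omega=0$. After rescaling, the score is
$$\psi(a)(a+\Delta),\qquad \Delta=-hX+\|\Omega\|G/N.$$
Let $\nu$ be its $\varepsilon$-quantile. By the symmetry $x\mapsto-x$, we may integrate over $a>0$ and double the result.

Let $\mathcal E=\{|X|\le J,\ |G|\le J\}$. The events $\mathcal E^c$ and $\{|a|>J/(2r)\}$ have probability $O(\varepsilon^4)$. They contribute $o(\varepsilon)$ to the moments below.

On $\mathcal E$, we have $|\Delta|\le C\varepsilon J^2$. This forces $|\nu|\le C'\varepsilon J^2$ for a large enough $C'$. A lower threshold would discard no point of $\mathcal E$. A higher one would discard every point of $\mathcal E$ with $|a|\le\varepsilon J^2$, a set of mass greater than $\varepsilon$.

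A point with $a>0$ is discarded exactly when
$$a-\nu(1+\exp(ra))\le-\Delta.$$
The left side equals $-2\nu$ at zero. Its derivative is $1+O(\sqrt\varepsilon J^2)$ on $[0,J/(2r)]$. On $\mathcal E$, the discarded values in this range therefore form an interval $(0,\ell']$ with
$$\ell'=\bigl(1+O(\sqrt\varepsilon J^2)\bigr)(2\nu-\Delta)_+\le C\varepsilon J^2.$$

Given $(X,G)$, the law of $a$ is $N(\beta X,1-\beta^2)$. On $(0,\ell']$, its density is $\varphi(0)+O(\varepsilon J^2)$, and $\chi(a)=1/2+O(\varepsilon J^2)$. Since $\|\Omega\|/N=o(\varepsilon)$, replacing $(2\nu-\Delta)_+$ by $\ell$ costs $o(\varepsilon)$ in each expectation. We obtain
$$\varepsilon=2\varphi(0)\mathbb E\ell+o(\varepsilon),\qquad \mathbb E[\psi(a)(X-\beta a);\text{ discarded}]=\varphi(0)\mathbb E[X\ell]+o(\varepsilon).$$
Subtracting the second expression from $F(\beta)$ gives $\rho\,e\cdot P_\theta M$. With (2) and (4), this proves (12) under (13).

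**Persistence of (13).** We need bounds on the coefficients in (10). By (2), (4) and (5), $|g|\le C\varepsilon J$.

Suppose $\Omega\ne0$, and let $U=\mathbb E[\chi(a)1\{a>0,\text{ kept}\}\mid X,G]$. Then $\rho b\|\Omega\|=2\mathbb E[GU]$. The function $U$ is bounded and nondecreasing in $G$. On $\mathcal E\cap\{\ell'>0\}$, the motion of the endpoint $\ell'$ gives $\partial_GU\ge c\|\Omega\|/N$ almost everywhere. This event has probability at least $c/J^2$, because $\mathbb E[\ell';\mathcal E]\ge c\varepsilon$ and $\ell'\le C\varepsilon J^2$. Gaussian integration by parts for a monotone function gives $\mathbb E[GU]\ge\mathbb E[\partial_GU]$. Hence $Nb\ge c/J^2$.

Differentiate $\Omega=V-N(\theta-he)$ and take the inner product with $\Omega$, which is orthogonal to $e$ and $\theta$. This gives
$$\frac12\frac{d}{dt}\|\Omega\|^2=-\Omega^\top(rH+NI)\,\dot\theta.$$
Substitute (10) and complete the square in the positive semidefinite form $H$. The right side is at most
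$$-Nb\|\Omega\|^2+\frac{rg^2}{4b}(e-\beta\theta)^\top H(e-\beta\theta)+Cd^{-2}\|\Omega\|.$$
At $\|\Omega\|=\kappa^{3/4}\varepsilon$, Lemma 1(1) bounds this by
$$-c\,\kappa^{3/2}\varepsilon^2/J^2+C\kappa\,\varepsilon^2J^4\log^2d+Cd^{-2}\kappa^{3/4}\varepsilon.$$
This is negative for large $d$, since $\kappa\ge d^{c_0/2}$ and $\varepsilon\ge1/d$. So (13) persists. ∎

**Lemma 6.** *Let $\ell=(2\nu+hX)_+$. If $h\le0$, then $\mathbb E[X\ell]\le0$. If $h>0$, then*
$$\mathbb E[X\ell]\le\Gamma\,\mathbb E\ell+\bar sh,$$
*with equality when $\mathbb E\ell=h\,\mathbb E(X-u_*)_+$.*

*Proof.* For $h\le0$, the function $\ell$ is nonincreasing in the centered variable $X$, which gives the first claim.

For $h>0$, write $\ell=h(X-u)_+$. Then $\mathbb E[X\ell]-\Gamma\mathbb E\ell=hI(u)$, where $I(u)=\mathbb E[(X-\Gamma)(X-u)_+]$. Its derivative is
$$I'(u)=\mathbb P(X>u)\bigl(\Gamma-\mathbb E[X\mid X>u]\bigr).$$
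This is positive before $u_*$ and negative after it. The maximum is $I(u_*)=\mathbb P(X>u_*)\operatorname{Var}(X\mid X>u_*)=\bar s$. Finally, $\mathbb E\ell/h=\mathbb E(X-u)_+$ is continuous and strictly decreasing in $u$, so it determines $u$ continuously. ∎

We now prove the theorem. By the definition of $\varepsilon^*$,
$$\bar s\delta=\Gamma\varepsilon^*/(2\varphi(0)).\tag{14}$$
It suffices to argue along subsequences on which $\varepsilon$ converges and one of the cases below holds throughout.

**Part (b).** If $\varepsilon$ has a positive limit, apply Theorem 2 with arbitrarily small tolerance. Otherwise $\varepsilon\to0$ and $\delta=O(\varepsilon)$, so Lemma 5 applies. Set
$$h_*=\frac{\varepsilon}{2\varphi(0)\,\mathbb E(X-u_*)_+}.$$
At $\beta=\delta+h_*$, we have $h=h_*+o(\varepsilon)$. The equality in Lemma 6 therefore holds up to $o(\varepsilon)$. By (12) and (14),
$$\rho\dot\beta=\tfrac12\Gamma(\varepsilon^*-\varepsilon)+o(\varepsilon)<0.$$
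At $\beta=\delta-h_*$, the symmetry $X\mapsto-X$ reverses the sign of $\mathbb E[X\ell]$ and gives
$$\rho\dot\beta=\tfrac12\Gamma(\varepsilon^*+\varepsilon)+o(\varepsilon)>0.$$
The run starts at $\beta=\delta+o(\varepsilon)$. Hence it never leaves $[\delta-h_*,\delta+h_*]$, an interval inside the range of Lemma 5. Thus $|\beta|=O(\varepsilon)=o(1)$ for all time.

**Part (a).** Fix $\beta'\in(0,1)$ with $\Phi(-\sqrt s\beta')<\Phi(-\sqrt s)+\gamma$. Lemma 3 keeps Lemma 2 applicable for time $O(\log d)$, until $|\beta|$ reaches $\beta'$.

If $\varepsilon=0$ or $\delta>\varepsilon J$, the error in (5) is $o(\delta)$. Then $\dot\beta\ge F(\beta)/2\ge c\beta$ on $[\delta/2,\beta']$, which suffices.

Otherwise Lemma 5 applies, with $\varepsilon=O(\delta)$. Consider $\beta\in[\delta/2,2\varepsilon J]$. If $h\le0$, Lemma 6 gives $\bar s\beta-\mathbb E[X\ell]\ge\bar s\delta/2$. If $h>0$, Lemma 6 and (14) give
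$$\bar s\beta-\mathbb E[X\ell]\ge\bar s(\beta-h)-\Gamma\mathbb E\ell\ge(\gamma-o(1))\,\bar s\delta.$$
So $\dot\beta\ge c\delta$, and $\beta$ reaches $2\varepsilon J$ in time $O(J)=O(\log d)$. Beyond that point, the error in (5) is $O(\varepsilon\sqrt J)=o(\beta)$. Thus $\dot\beta\ge c\beta$ until $\beta'$ is reached. ∎

### A.6 Proofs of Theorem 3 and Proposition 4

**Theorem 3.** During full training, $\dot\beta=F(\beta)+O(d^{-3})$, and $\beta$ starts at $(1+o(1))\delta$. By (2), the time needed to reach any fixed $\beta'\in(0,1)$ is
$$(1+O(d^{-2}))\int_{(1+o(1))\delta}^{\beta'}\frac{d\beta}{F(\beta)}=\frac{\log(1/\delta)}{sQ_1}+O_{\beta'}(1)=t^*+O_{\beta'}(1).$$
Lemma 3 justifies using Lemma 2 over this period. Taking $\beta'$ near one proves (a).

For (b), take $\xi$ from Section A.4. Choose $C_\gamma$ large enough that $0<\beta\le\sqrt\xi$ up to time $t^*-C_\gamma$. Throughout the warm start, Lemma 3 gives $\Lambda\ge(\sqrt{1-\xi}-o(1))\kappa\ge(1-\xi)\kappa$. This is (11), which selection then preserves, and it implies the error bound. ∎

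**Proposition 4.** A uniformly random coreset is an independent sample of size $k$. Part (a) is therefore Theorem 3(a) with $m$ replaced by $k$.

In part (b), apply (5) with $R=1$. It gives $\dot\theta=P_\theta\bar M+o(\delta)$ while $\Lambda\ge\sqrt\kappa$. As before, $\beta$ reaches any fixed $\beta'<1$ in time $O(\log d)$, provided this margin condition persists.

To check that it does, let $w$ be the unit vector along $\theta-\beta e$. The field $P_\theta\bar M$ is parallel to $e-\beta\theta$ and does not move $w$. So $w$ moves by $o(\delta\log d)$ over this period. Each $w\cdot z_i$ starts at or above $(1-o(1))\kappa$ and changes by $o(\sqrt n\log d)$. This change is $o(\kappa)$ because $n\le d^{1/3}$. Hence all the margins
$$\theta\cdot z_i=\sqrt{1-\beta^2}\,w\cdot z_i+\beta\,e\cdot z_i$$
stay above $c\kappa$, and $\Lambda\ge c\kappa-r^{-1}\log n>\sqrt\kappa$. ∎
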